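# A short proof of the coverage expansions for adaptive pointwise confidence intervals

Claude

*Autonomous unpublished manuscript*

Picard and Tribouley (2000) expanded, to any order, the distribution of an adaptively undersmoothed wavelet estimator of $f(x_0)$. We give a short self-contained proof, in the white noise and regression models, for local, block and global thresholding. Its probabilistic tools are Fourier inversion and Bernstein's inequality for real variables. It needs no nondegeneracy condition at $x_0$, allows subexponential errors for every block length, and gives smaller remainders. Three details of the published statements have to be corrected, as we show by examples.

*Key words and phrases.* Coverage error, Edgeworth expansion, projection kernel, self-similarity, undersmoothing.

## 1. Introduction

The coverage of a nonparametric confidence interval depends on the bias of its center and on the accuracy of the normal approximation. For a deterministic bandwidth, Edgeworth expansions describe both effects; see Hall (1992) and Calonico, Cattaneo and Farrell (2022). When the smoothness is unknown, adaptation requires a restriction on the function [Low (1997)].

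Picard and Tribouley (2000), cited below as PT, introduced such a restriction, a lower bound on some wavelet coefficients. Their main result, Theorem 2, is an expansion of arbitrary order at a data-driven resolution level. Their Theorem 1 is a companion result for thresholding estimators. Giné and Nickl (2010) and Bull (2012) extended the approach to confidence bands, without higher order expansions. We know of no second proof of PT's theorems.

The original proof takes up more than half of the article. Three observations shorten it.

*One kernel replaces the sums over levels.* The weights of the estimator are small, are localized and reproduce polynomials. These properties give the bias, the variance and all the cumulant bounds. Riemann sums of products of wavelets are not needed, nor is PT's Condition $F(x_0)$.

*Only the largest weight matters.* The inequality of arithmetic and geometric means controls the characteristic function without any lower bound on individual weights. One inversion integral then replaces the expansion of the density, the count of large weights and the smoothing lemma.

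*One event controls the selection.* Outside this event we bound distribution functions by a constant, so no moments of remainders are needed. Its probability comes from a scalar tail bound, without the inequalities of Talagrand, Rosenthal and Cirel'son–Ibragimov–Sudakov.

Each device has precedents. Conditioning on half of the sample and trapping the selected level are PT's ideas. Giné and Nickl (2010) use the kernel form of the estimator, and Bull (2012) works on a single event. The quadrature identity in Appendix B is a known consequence of the conditions of Strang and Fix (1973); see Sweldens and Piessens (1994). Appendix A follows the Fourier method of Feller (1971, Chapter XVI). Its exponents $a_\nu^{-2}$ come from Ball (1986); see also Rudelson and Vershynin (2015) and, for a related use of Hölder's inequality, Bobkov and Götze (2024). Lacour, Massart and Rivoirard (2025) bound $\ell_p$ sums of wavelet noise through independent subfamilies, as we do in Appendix C.

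Sections 2–4 give the setting, including hypotheses that PT use but do not repeat in their statements. Section 5 contains the theorems and the corrections. Section 6 derives the theorems from three propositions, which are proved in Appendices A–C. Appendix D contains the examples and is not used in the proof.

## 2. Models

Let $\phi,\psi$ be the continuous scaling function and wavelet of an orthonormal multiresolution analysis, supported in $[-A,A]$ for an integer $A$. Assume that $\psi$ is orthogonal to the space $\Pi_N$ of polynomials of degree at most $N$, where $N\ge1$. Write $\phi_{jk}=2^{j/2}\phi(2^j\cdot-k)$, and likewise $\psi_{jk}$. Put $K_J(x,y)=\sum_k\phi_{Jk}(x)\phi_{Jk}(y)$. We use two textbook facts [Härdle, Kerkyacharian, Picard and Tsybakov (1998)]:

$$K_{J+1}(x,y)=K_J(x,y)+\sum_k\psi_{Jk}(x)\psi_{Jk}(y),\qquad \int K_J(x,y)g(y)\,dy=g(x)\quad(g\in\Pi_N).\tag{1}$$

The function $f$ is continuous on $[0,1]$, with $\beta_{jk}=\int_0^1f\psi_{jk}$, and $x_0\in(0,1)$ is fixed. As in PT, where $\log_2(2n)$ serves as a resolution level, $n$ is a power of 2; Remark 3 treats other values. Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, on the level or on the data. The sample has two independent halves, and $P_1$ denotes probability given the second.

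### 2.1. White noise model

We observe $dY_t=f(t)\,dt+(2n)^{-1/2}dW_t$ on $[0,1]$. PT's proofs treat the halves as independent observations $Y^{(1)},Y^{(2)}$ of $f$ at noise level $n^{-1/2}$. This is realized exactly by $Y^{(l)}=Y+(-1)^l(2n)^{-1/2}W'$, with $W'$ an independent Brownian motion. Set $\hat\beta_{jk}(l)=\int_0^1\psi_{jk}\,dY^{(l)}$.

### 2.2. Regression model

We observe $X_i=f(i/2n)+\varepsilon_i$ for $1\le i\le2n$. The errors are i.i.d. and centered, with variance $\sigma^2$, cumulants $\kappa_q$ and characteristic function $\chi\in L^1$. For some $\mu>0$,

$$E|\varepsilon_1|^q\le q!\,\sigma^2\mu^{q-2}/2\qquad(q=2,3,\dots).\tag{2}$$

Bounded and Gaussian errors satisfy (2). As in PT's Appendix C, the wavelets are Lipschitz in this model. Set

$$\hat\beta_{jk}(l)=\frac1n\sum_{i=0}^{n-1}X_{2i+l}\,\psi_{jk}\Big(\frac{2i+l}{2n}\Big),\qquad l=1,2.$$

In both models, $\hat\alpha_{jk}(l)$ is defined in the same way from $\phi_{jk}$.

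## 3. Confidence intervals

### 3.1. Estimators

Let $j_0=\lfloor\log_2n/(2N+1)\rfloor$ and $j_\infty=\lfloor\log_2(n/\log n)\rfloor$. For $j_0<J\le j_\infty+1$, the linear estimator of $f(x_0)$ is

$$\hat f_J=\sum_k\hat\alpha_{j_0k}(1)\phi_{j_0k}(x_0)+\sum_{j_0\le j<J}\sum_k\hat\beta_{jk}(1)\psi_{jk}(x_0).$$

Partition the indices at level $j$ into blocks $\mathcal B$ of $l_j$ consecutive integers, with $l_j$ nondecreasing in $j$. Fix $p\ge2$ and put

$$\|\beta_j\|_{\mathcal B}=\Big(\sum_{k\in\mathcal B}|\beta_{jk}|^p\Big)^{1/p},\qquad \tau_j=M(\lambda_n/n)^{1/2}\,l_j^{1/p}.$$

Local thresholding has $l_j=1$ and $\lambda_n=\log n$. Block thresholding, which includes the global case, has $l_j\ge(\log n)^{p/2}$ and $\lambda_n=1$. Thus $\tau_j^p$ is PT's $t_{j,n}$. The estimator $\hat f^T$ is obtained from $\hat f_{j_\infty+1}$ by deleting the blocks with $\|\hat\beta_j(1)\|_{\mathcal B}\le\tau_j$.

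Let $\hat j_1$ be the largest $j\in[j_0,j_\infty]$ such that $\|\hat\beta_j(2)\|_{\mathcal B\cap\Lambda_j}\ge\tau_j/4$ for some block, or $j_0$ if there is none. Put $\hat f^L=\hat f_{\hat j_1+1}$. Two choices of $\Lambda_j$ occur in PT, and we treat both:

- the *restricted rule* of their definition (3), where $\Lambda_j=\{k:|\psi(2^jx_0-k)|>m\}$ for some $m>0$;
- the *unrestricted rule* used in their proofs (Sections 6.2 and B.1), where $\Lambda_j=\mathbb Z$.

### 3.2. Undersmoothing

For $1\le\eta<\infty$ put

$$\theta(j)=\frac{\eta}{1+(\eta-1)j/\log_2n},\qquad G(j)=\min\{\lfloor j\theta(j)\rfloor,\ j_\infty\},$$

and for $\eta=\infty$ put $G\equiv j_\infty$. The undersmoothing level is $\hat j_\eta=G(\hat j_1)$. This is PT's formula (5), with the cap at $j_\infty$ that their Appendix B.4 assumes.

Let $\hat J=\hat j_\eta+1$. The correction $\hat B_\eta$ adds the levels $\hat j_1<j\le\hat j_\eta$, so that $\hat f^L+\hat B_\eta=\hat f_{\hat J}$.

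### 3.3. Pivots

Let $b_J=(\operatorname{Var}\hat f_J)^{-1/2}$ and $b(n)=b_{\hat J}$. The intervals are obtained by inverting

$$Z^T=b(n)\big[\hat f^T+\hat B_\eta-f(x_0)\big],\qquad Z^L=b(n)\big[\hat f^L+\hat B_\eta-f(x_0)\big].$$

In the regression model, (1) gives

$$\hat f_J=\sum_{i=0}^{n-1}s_iX_{2i+1},\qquad s_i=\frac{K_J(x_0,y_i)}n,\qquad y_i=\frac{2i+1}{2n}.\tag{3}$$

The correction statistics are $T_q=\sum_i(b_Js_i)^q$, evaluated at $J=\hat J$.

## 4. Regularity assumptions

### 4.1. Functional space

Let $0<s\le N$, as in PT's Appendix B.1. From their assumption $f\in L_s(M)$ we use the bound

$$|\beta_{jk}|\le M2^{-j(s+1/2)}.\tag{4}$$

Like PT, we take (4) to hold for all $k$. Under the restricted rule, Theorem 2 needs it only when $\psi_{jk}(x_0)\ne0$.

In the regression model we also use that $f$ lies in the Hölder–Zygmund space of order $s$. For noninteger $s$ this is PT's definition. For integer $s$ it is the wavelet characterization that they invoke, valid for sufficiently smooth wavelets.

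It has two standard consequences. First, $f$ is Hölder of order $s'=\min(s,1/2)$. Second, by Taylor's formula or, for integer $s$, by Whitney (1957), for each $J$ there is $g\in\Pi_N$ with

$$|f(y)-g(y)|\le C2^{-Js}\qquad\text{for }|y-x_0|\le2A2^{-J}.\tag{5}$$

### 4.2. Key assumption and indices

Let $j_s$ be the largest integer with $2^{j_s(2s+1)}\le2^8n/\lambda_n$, and let $\rho_n\ge0$.

**Condition $H_s(M,x_0)$.** For all large $n$ there are a level $j^*\in[j_s-\rho_n,j_s]$ and a block $\mathcal B$ such that

$$\|\beta_{j^*}\|_{\mathcal B\cap\Lambda_{j^*}}\ge8M2^{-j_s(s+1/2)}\,l_{j^*}^{1/p}.$$

In the regression model we assume that

$$s>N/(2N+1)\qquad\text{or}\qquad\rho_n=o(\log n),\tag{6}$$

where $s=N/(2N+1)$ is also allowed for local thresholding. PT require the first alternative in their Appendix C. The second admits every $s\in(0,N]$.

PT's Property 2 presupposes $j_s\ge j_0$. This holds for large $n$, except for local thresholding with $s=N$. In that case we replace $j_s$ by $j_0$, take $\rho_n=0$ and omit Condition $H_s(M,x_0)$.

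Finally, put $j_{\eta s}=G(j_s)$. This is PT's index up to $O(1)$, except in the case described in Remark 2(a).

## 5. Main results

Define

$$h_n=\frac{2^{j_{\eta s}}}n,\qquad u_n=\big(n2^{-(j_{\eta s}-\delta_n)(2s+1)}\big)^{1/2},\qquad v_n=\big(n2^{j_s-j_{\eta s}+\delta_n}\big)^{1/2}\tau_{j_s}.$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $H_q=(-1)^q\varphi^{(q)}/\varphi$. Fix an integer $r\ge2$. Let $\mathcal I_k$ be the set of tuples $3\le i_1\le\dots\le i_d\le r$ with $\sum_\nu(i_\nu-2)=k$. Set

$$\Psi_r(t)=\Phi(t)+\varphi(t)\sum_{k=1}^r\sum_{\mathcal I_k}T_{i_1}\cdots T_{i_d}\,Q_{i_1\dots i_d}(t),\qquad Q_{i_1\dots i_d}=-H_{i_1+\dots+i_d-1}\prod_{q=3}^r\frac{(\kappa_q/q!)^{m_q}}{m_q!},$$

where $m_q$ counts the entries equal to $q$. In particular, $\Psi_2=\Phi$ and $Q_3(t)=\kappa_3(1-t^2)/6$.

Both theorems assume the conditions of Sections 2–4 and $M\ge M_0$. The constant $M_0$ depends only on the wavelet, $p$, $r$, $\sigma$ and $\mu$, which is how PT's Section 5 explains their "absolute constant".

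**Theorem 1.** *Let $\delta_n\ge(2s+1)\rho_n$ under the unrestricted rule, and $\delta_n\ge(4s+1)\rho_n$ under the restricted rule.*

*(i) In the white noise model, $E\sup_t|P_1(Z^T\le t)-\Phi(t)|\le C(u_n+v_n)$.*

*(ii) In the regression model, $E\sup_t|P_1(Z^T\le t)-\Phi(t)|\le C(u_n+v_n+h_n^{1/2})$.*

**Theorem 2.** *Let $\delta_n\ge(2s+1)\rho_n$, under either rule.*

*(i) In the white noise model, $E\sup_t|P_1(Z^L\le t)-\Phi(t)|\le Cu_n$.*

*(ii) In the regression model,*

$$E\sup_t|P_1(Z^L\le t)-\Psi_r(t)|\le C\big(u_n+h_n^{(r-1)/2}\big),$$

*and $E|T_{i_1}\cdots T_{i_d}|\le Ch_n^{k/2}$ for $(i_1,\dots,i_d)\in\mathcal I_k$ and $k\le r$.*

**Remark 1 (comparison).** PT write the conditional error as $O(U_n+W_n(r))$, with separate bounds on the two means. That form follows by splitting the supremum in proportion to the two terms of our bound, and similarly in Theorem 1. Their bounds for $W_n(r)$ and for $T_{i_1}\cdots T_{i_d}$ carry the extra factors $2^{3\delta_n(r-1)/2}$ and $2^{\delta_n(k/2+d)}$. Their hypothesis $\delta_n\ge(2N+1)\rho_n$ implies $\delta_n\ge(2s+1)\rho_n$.

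**Remark 2 (corrections).** We depart from the printed statements at three points. Appendix D shows that the printed version fails at each.

(a) For local thresholding with $1<\eta<\infty$, PT take $2^{j_{\eta s}}\asymp n^{1/(1+2s/\eta)}$. This omits the logarithm present in $j_s$, and exceeds $2^{G(j_s)}$ by a power of $\log n$.

(b) PT define $T_q$ with $|s_i|^q$. For odd $q$ the signs must be kept.

(c) Under the restricted rule, $\delta_n=(2N+1)\rho_n$ can be too small in Theorem 1. It does suffice if $s\le N/2$ or if $\rho_n$ is bounded. Theorem 2 is unaffected.

**Remark 3 (other sample sizes).** The white noise results hold for all $n$. In regression, suppose that $n$ is not a power of 2 and that $\phi^{(q-1)}$ is Lipschitz. Appendix B shows that the error bounds then acquire the term $Ch_n^{q-1/2}$. It comes from a discretization bias that PT's decomposition leaves out. The term is absorbed in Theorem 1, and in Theorem 2 whenever $q\ge r/2$. We do not claim that it can be dropped otherwise.

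**Remark 4 (coverage).** Take $r=3$ in the regression model. Since $\varphi Q_3$ is even and $ET_3^2\le Ch_n$, the interval defined by $|Z^L|\le z$ has coverage $2\Phi(z)-1+O(u_n+h_n)$. The same holds after a shift of $Z^L$ by a constant multiple of $T_3$, as in PT's third order interval. For block thresholding and $\eta=3$, the error is $O(n^{-2s/(2s+3)}2^{\delta_n(s+1/2)})$.

## 6. Proofs of theorems

### 6.1. Preliminaries

Consider finitely many real weights $a_\nu$ with $\sigma^2\sum a_\nu^2=1$. Put $a=\max|a_\nu|$ and form $\Psi_r$ from $T_q=\sum a_\nu^q$. Then

$$|T_q|\le\sigma^{-2}a^{q-2}\le\sigma^{-q},\tag{7}$$

so $\Psi_r$ and $\Psi_r'$ are bounded, uniformly in the weights.

**Proposition 1.** *With $C$ depending only on $r$ and the law of the errors,*

$$\sup_t\Big|P\Big(\sum a_\nu\varepsilon_\nu\le t\Big)-\Psi_r(t)\Big|\le Ca^{r-1}.$$

**Proposition 2.** *Let $j_0<J\le j_\infty+1$ and $h=2^J/n$. Then $b_J\asymp h^{-1/2}$ and $|E\hat f_J-f(x_0)|\le C2^{-Js}$. In the regression model, $|s_i|\le Ch$.*

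For $l=1,2$, let $\Omega_l$ be the event that $\|\hat\beta_j(l)-\beta_j\|_{\mathcal B}\le\tau_j/8$ for every block at every level $j$ with $\max(j_0,j_s-\rho_n)\le j\le j_\infty$.

**Proposition 3.** *For each $\gamma>0$ there is $M_0=M_0(\gamma,\psi,p,\sigma,\mu)$ such that $P(\Omega_l^c)\le Cn^{-\gamma}$ whenever $M\ge M_0$.*

We take $\gamma=\max(N,r/2)$. Since $1\le2^{j_{\eta s}}\le n$, we have $n^{-\gamma}\le u_n$ and $n^{-\gamma}\le h_n^{k/2}$ for $k\le r$.

### 6.2. Proof of Theorem 2

*A fixed level.* By Proposition 2, the variable $b_J[\hat f_J-f(x_0)]$ has mean $O\big((n2^{-J(2s+1)})^{1/2}\big)$. In the regression model its centered part is $\sum b_Js_i\varepsilon_{2i+1}$, with largest weight $a\le C(2^J/n)^{1/2}$. Proposition 1 and the bound on $\Psi_r'$ give

$$\sup_t\big|P\big(b_J[\hat f_J-f(x_0)]\le t\big)-\Psi_r(t)\big|\le C\big(n2^{-J(2s+1)}\big)^{1/2}+C(2^J/n)^{(r-1)/2}.\tag{8}$$

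In the white noise model the centered part is standard normal, so (8) holds with $\Phi$ and without the last term. Because $\hat J$ depends only on the second half of the sample, (8) holds under $P_1$ at $J=\hat J$. The variable is then $Z^L$.

*The selected level.* Work on $\Omega_2$. For $j>j_s$, (4) and the definition of $j_s$ give

$$\|\beta_j\|_{\mathcal B}\le\tau_j/16.\tag{9}$$

As $1/16+1/8<1/4$, it follows that $\hat j_1\le j_s$.

The block in Condition $H_s(M,x_0)$ has $\|\beta_{j^*}\|_{\mathcal B\cap\Lambda_{j^*}}\ge\tau_{j^*}/2$. As $1/2-1/8>1/4$, it follows that $\hat j_1\ge j^*$; this is automatic if $j^*\le j_0$. Thus $j_s-\rho_n\le\hat j_1\le j_s$.

For finite $\eta$, the function $j\theta(j)$ increases, $\theta$ is nonincreasing, and $\theta(j_s)\to\eta(2s+1)/(2s+\eta)<2s+1$. Hence

$$j_s\theta(j_s)\ge\hat j_1\theta(\hat j_1)\ge\hat j_1\theta(j_s)\ge j_s\theta(j_s)-(2s+1)\rho_n.$$

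Therefore, on $\Omega_2$,

$$j_{\eta s}-(2s+1)\rho_n\le\hat J\le j_{\eta s}+1.\tag{10}$$

This is trivial for $\eta=\infty$.

*Conclusion.* On $\Omega_2$, (10) bounds the two terms in (8) by $Cu_n$ and $Ch_n^{(r-1)/2}$. By (7), it also gives $|T_{i_1}\cdots T_{i_d}|\le Ca^k\le Ch_n^{k/2}$. Outside $\Omega_2$, the supremum and the product are bounded by constants. They contribute at most $Cn^{-\gamma}$ to the expectations. ∎

### 6.3. Proof of Theorem 1

Work on $\Omega_1\cap\Omega_2$, and note that $\sum_k|\psi_{jk}(x_0)|\le C2^{j/2}$. The difference $\hat f^T-\hat f^L$ consists of terms $\pm\hat\beta_{jk}(1)\psi_{jk}(x_0)$ of two kinds.

*Deleted blocks with $j\le\hat j_1$.* Here $j\le j_s$ and $|\hat\beta_{jk}(1)|\le\tau_j\le\tau_{j_s}$. These terms total at most $C2^{j_s/2}\tau_{j_s}$.

*Retained blocks with $j>\hat j_1$.* Here $\|\beta_j\|_{\mathcal B}>7\tau_j/8$. Consequently $j\le j_s$ by (9), and $\|\hat\beta_j(2)\|_{\mathcal B}>3\tau_j/4$. Under the unrestricted rule this contradicts $j>\hat j_1$, so there are no such terms. Under the restricted rule, use $|\hat\beta_{jk}(1)|\le M2^{-j(s+1/2)}+\tau_j/8$ and sum over $j_s-\rho_n<j\le j_s$. Since $M2^{-j_s(s+1/2)}\le C\tau_{j_s}$, the total is at most $C2^{s\rho_n}2^{j_s/2}\tau_{j_s}$.

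By (10), $b(n)^2\le Cn2^{-j_{\eta s}+(2s+1)\rho_n}$. So $|Z^T-Z^L|\le Cv_n$ on $\Omega_1\cap\Omega_2$, under either rule. It follows that, on $\Omega_2$,

$$P_1(Z^L\le t-Cv_n)-P(\Omega_1^c)\le P_1(Z^T\le t)\le P_1(Z^L\le t+Cv_n)+P(\Omega_1^c).$$

Now apply Theorem 2 with $r=2$, the Lipschitz continuity of $\Phi$ and the bounds $P(\Omega_l^c)\le Cu_n$. ∎

## Appendix A: Proof of the Edgeworth expansion

We prove Proposition 1. Rescaling leaves $\kappa_qT_q$ unchanged, so assume $\sigma=1$. Discard zero weights. Since $\Psi_r$ is bounded, we may assume that $a$ is below a small constant.

Put

$$\hat F(x)=\prod_\nu\chi(a_\nu x),\qquad \hat\Psi(x)=\int e^{\mathrm ixt}\,d\Psi_r(t),\qquad S(x)=\sum_{q=3}^r\frac{\kappa_qT_q(\mathrm ix)^q}{q!}.$$

Assign order $q-2$ to the term of index $q$ in $S$. The derivative of $-\varphi H_{q-1}$ is $\varphi H_q$, whose transform is $(\mathrm ix)^qe^{-x^2/2}$. So $e^{x^2/2}\hat\Psi(x)$ is the sum of the monomials of total order at most $r$ in the series $e^{S(x)}$. By Lévy's inversion formula, the supremum in Proposition 1 is at most

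$$\frac1\pi\int|\hat F(x)-\hat\Psi(x)|\,\frac{dx}{|x|}.$$

*The range $|x|\le a^{-1/3}$.* Put $z=a\max(1,|x|)^3\le1$. For every $q\ge3$,

$$\sum_\nu|a_\nu x|^q\le a^{q-2}|x|^q\le z^{q-2}\min(1,|x|).$$

Thus $S(x)$ is bounded, and the monomials of order greater than $r$ in $e^{S(x)}$ have total modulus at most $z^{r+1}|x|\exp(\sum_{q=3}^r|\kappa_q|/q!)$. Since $|a_\nu x|\le a^{2/3}$ is small, Taylor's formula for $\log\chi$ gives

$$\hat F(x)=\exp\big\{-x^2/2+S(x)+O\big(z^{r-1}\min(1,|x|)\big)\big\}.$$

Hence $|\hat F(x)-\hat\Psi(x)|\le Cz^{r-1}|x|e^{-x^2/2}$, and this range contributes at most $Ca^{r-1}$.

*The range $|x|>a^{-1/3}$.* Here $1/|x|\le1$ and $|\hat\Psi(x)|\le Ce^{-x^2/4}$. The errors have a density, because $\chi\in L^1$. So $|\chi|$ is bounded away from 1 outside each neighborhood of 0. Together with the expansion at 0, this gives $|\chi(y)|\le e^{-c\min(y^2,1)}$.

Apply the inequality of arithmetic and geometric means with weights $a_\nu^2$, and separate the cases $|a_\nu x|\le1$ and $|a_\nu x|>1$:

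$$|\hat F(x)|\le\sum_\nu a_\nu^2\,|\chi(a_\nu x)|^{1/a_\nu^2}\le e^{-cx^2}+\sum_\nu a_\nu^2\,e^{-c(a_\nu^{-2}-1)}|\chi(a_\nu x)|.$$

The two Gaussian terms have integral $O(a^{r-1})$ over this range. The integral of the last sum over $\mathbb R$ is

$$\|\chi\|_1\sum_\nu a_\nu^2\,|a_\nu|^{-1}e^{-c(a_\nu^{-2}-1)}\le C\sum_\nu a_\nu^2|a_\nu|^{r-1}\le Ca^{r-1}.\qquad∎$$

## Appendix B: Proof of the kernel estimates

We prove Proposition 2. The function $K=K_J(x_0,\cdot)$ is bounded by $C2^J$ and vanishes outside $I=\{y:|y-x_0|\le2A2^{-J}\}\subset(0,1)$.

*White noise model.* Here $\hat f_J=\int K\,dY^{(1)}$. Since $\int K=1$, the Cauchy–Schwarz inequality and the bound on $K$ give $b_J^{-2}=n^{-1}\int K^2\asymp h$. By (1) and the continuity of $f$, the bias is $-\sum_{j\ge J}\sum_k\beta_{jk}\psi_{jk}(x_0)$. This is $O(2^{-Js})$ by (4).

*Regression model.* By (3), $|s_i|\le Ch$, and at most $C/h$ weights are nonzero. We claim that

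$$\sum_is_ig(y_i)=g(x_0)\qquad(g\in\Pi_N).\tag{11}$$

Taking $g=1$ in (11) gives $\sum s_i^2\asymp h$, as above. Taking $g$ from (5) bounds the bias by $C2^{-Js}(1+\sum|s_i|)\le C2^{-Js}$.

To prove (11), put $\tilde g(k)=\int g(k+y)\phi(y)\,dy$. By (1), $\sum_k\tilde g(k)\phi(x-k)=g(x)$. The linear map $g\mapsto\tilde g$ of $\Pi_N$ is therefore injective, hence onto. So $\sum_kk^q\phi(x-k)$ is a polynomial for each $q\le N$.

It follows that $\sum_kg(x-k)\phi(x-k)$ is a polynomial in $x$. Being periodic, it equals its mean $\int g\phi$. The points $2^Jy_i$, $i\in\mathbb Z$, form $n/2^J$ cosets of $\mathbb Z$. Summing over these cosets gives $n^{-1}\sum_ig(y_i)\phi_{Jk}(y_i)=\int g\phi_{Jk}$. Now (11) follows from (1). ∎

*Other values of $n$.* Suppose that $\phi^{(q-1)}$ is Lipschitz. The Euler–Maclaurin formula bounds the error in (11) by $Cn^{-q}\|(Kg)^{(q)}\|_1$. The two polynomials used above are bounded on $I$, so their $\nu$th derivatives are $O(2^{J\nu})$ there. The error is therefore $O(h^q)$. As $h\le2/\log n$, the variance estimate is unchanged. The bias gains $O(h^q)$, and (8) gains $O(h^{q-1/2})$. No other step uses that $n$ is a power of 2, so Remark 3 follows.

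## Appendix C: Proof of the exponential inequality

We prove Proposition 3 by bounding the bias and the noise of each block by $\tau_j/16$.

*Bias.* There is none in the white noise model. In regression, $f\psi_{jk}$ has support of length at most $C2^{-j}$. It oscillates by at most $C2^{j/2}(n^{-s'}+2^j/n)$ on intervals of length $1/n$. Hence

$$n\,|E\hat\beta_{jk}(l)-\beta_{jk}|^2\le C\big(2^{-j}n^{1-2s'}+1/\log n\big).$$

This is $o(\lambda_n)$, uniformly over the levels in $\Omega_l$. Under the first alternative in (6), use $2^j\ge cn^{1/(2N+1)}$. Under the second, use $2^j\ge n^{1/(2s+1)-o(1)}$ and $1-2s'<1/(2s+1)$. The bias of a block is thus $o(\tau_j)$.

*Noise.* Let $\xi_k=\sqrt n\,|\hat\beta_{jk}(l)-E\hat\beta_{jk}(l)|$. Under (2), Bernstein's inequality [Boucheron, Lugosi and Massart (2013), Corollary 2.11] states that

$$P\Big(\Big|\sum w_i\varepsilon_i\Big|>y\Big)\le2\exp\Big\{-\frac{y^2}{2\sigma^2\sum w_i^2+2\mu y\max|w_i|}\Big\}.$$

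For $\xi_k$ we have $\sum w_i^2\le C$ and $\max|w_i|\le C(\log n)^{-1/2}$. Fix $D\ge1$ and put $R=D\sqrt{\log n}$. With $\omega=c_0/D$ for some $c_0=c_0(\psi,\sigma,\mu)>0$, we obtain

$$P(\xi_k>y)\le2e^{-2\omega y^2}\qquad(0\le y\le R).$$

The Gaussian tail gives the same bound in the white noise model.

Put $\zeta_k=\min(\xi_k,R)$ and $x=\omega R^{2-p}$, so that $x\zeta_k^p\le\omega\zeta_k^2$. Since $e^y\le1+ye^y$,

$$Ee^{x\zeta_k^p}\le1+xE\big[\zeta_k^pe^{\omega\zeta_k^2}\big]\le e^{C_1x},\qquad C_1=C_1(\omega,p).$$

Split a block into residue classes modulo $2A+1$. Within a class the wavelets have disjoint supports, so the $\zeta_k$ are independent. For each class, Markov's inequality gives

$$P\Big(\sum\zeta_k^p>C_1l_j+2R^p\Big)\le e^{-2\omega R^2}=n^{-2c_0D}.$$

Also $P(\xi_k\ne\zeta_k)\le2n^{-2c_0D}$. At most $Cn$ wavelets with $j_0\le j\le j_\infty$ meet $[0,1]$. So, outside an event of probability $Cn^{1-2c_0D}$, every block satisfies

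$$\sum_{k\in\mathcal B}\xi_k^p\le(2A+1)(C_1l_j+2R^p)\le(2A+1)(C_1+2D^p)\,\lambda_n^{p/2}l_j.$$

Choose $D$ with $2c_0D\ge\gamma+1$, and take $M_0=16[(2A+1)(C_1+2D^p)]^{1/p}$. ∎

## Appendix D: Examples for Remark 2

We use local thresholding, the restricted rule and a Lipschitz wavelet. Suppose that each level has an index $k_j\in\Lambda_j$, as PT's Condition $F(x_0)$ requires. Put $e_{jk}=M2^{-j(s+1/2)}\operatorname{sign}(\psi_{jk}(x_0))\,\psi_{jk}$. Sums over $j$ start at a fixed large level.

**(a) The index.** Take $s=1/2$ and $f=c\sum_je_{jk_j}$ with $c$ small. Then $f\in L_s(M)$, and Condition $H_s(M,x_0)$ holds with constant $\rho_n$. Take $\delta_n$ constant and $1<\eta<\infty$.

In the white noise model the bias of $\hat f_J$ is at most $-c2^{-Js}$. By (10), $P(Z^L\le0)-1/2\ge cu_n$. With PT's index, the asserted error would be $o(u_n)$.

**(b) The signs.** Take the same $f$ in regression, with $N\ge2$, $\kappa_3\ne0$ and $r=\eta=3$. By (11), $\sum s_i=1$ and $\sum s_i(y_i-x_0)^2=0$.

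Since $|s_i|\le Ch$, positive weight at least $1/2$ lies at distance at least $c2^{-J}$ from $x_0$. The second identity then forces the negative parts to satisfy $\sum s_i^-\ge c$. Hölder's inequality gives $b_J^3\sum(s_i^-)^3\ge ch^{1/2}$.

On $\Omega_2$, replacing $s_i^3$ by $|s_i|^3$ therefore changes $\Psi_3(0)$ by at least $ch_n^{1/2}=n^{-1/8+o(1)}$. Both our remainder and PT's are $n^{-1/4+o(1)}$, so the expansion with absolute values fails.

**(c) The restricted rule.** In the white noise model take $(N,s,\eta)=(6,5,10)$. Suppose that each level also has an index $k_j'$ with $c\le|\psi(2^jx_0-k_j')|\le m$. This happens at $x_0=1/2$ whenever $m$ separates two nonzero values of $|\psi|$ on the integers.

Let $f=\sum_j(j^{-1}e_{jk_j}+e_{jk_j'})$. Then (4) holds, and so does Condition $H_s(M,x_0)$ with $\rho_n=(s+1/2)^{-1}\log_2\log n+O(1)$. The comparisons of Section 6.2 give $\hat j_1=j_s-\rho_n+O(1)$ on $\Omega_2$.

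On $\Omega_1\cap\Omega_2$, all terms of the second kind in Section 6.3 are positive. The one with $j=\hat j_1+1$ and $k=k_j'$ is present, because $|\beta_{jk}|\asymp\tau_j\log n$. It has order $2^{s\rho_n}2^{j_s/2}\tau_{j_s}$ and dominates the terms of the first kind.

The slope of $j\theta(j)$ between $\hat j_1$ and $j_s$ tends to $121/40$, so $j_{\eta s}-\hat j_\eta=(121/40+o(1))\rho_n$. Now $2s+121/40>2N+1$. With $\delta_n=(2N+1)\rho_n$, it follows that $Z^T-Z^L\ge L_nv_n$ on $\Omega_1\cap\Omega_2$, for some deterministic $L_n\to\infty$.

Theorem 2 then gives $P(Z^T\le0)\le\Phi(-L_nv_n)+Cu_n$. Since $u_n=o(v_n)$ and $v_n\to0$, the error at $t=0$ is not $O(u_n+v_n)$.
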